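# Identifying air pollution impacts despite omitted variables and measurement errors: the role of nonnegativity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regressions of crop yields or health outcomes on air pollution leave out some pollutants and measure the others badly. Kluger, Lobell and Owen (2023) studied the signs of the two resulting biases under the assumption that no pollutant is beneficial. We show that this assumption can remove both biases. Suppose that the errors are classical and that the air is sometimes nearly clean. Then the no-threshold dose–response functions compatible with the data are exactly those that would be compatible with noise-free observations of concentration and damage. Under a support condition that holds for lognormal concentrations, the true function is point identified, and so is the set of null pollutants. No monitors, instruments, replicates or tail conditions are needed. The omitted pollutants may depend arbitrarily on the included ones, and the measurement errors may depend arbitrarily on each other. For a positive linear effect, the minimax rate is exactly $(\log\log n)^2/\log n$, with or without measurement error, and the same estimator has a polynomial rate under ordinary smooth noise. When no pollutant is omitted, thresholds are also identified, and a nonnegative least squares estimator of linear effects is root-$n$ consistent.

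## 1. Introduction

A regulator needs to know which air pollutants cause harm, and how much. Observational studies of this question rarely have accurate concentrations of all the relevant pollutants. Dropping a pollutant causes omitted variable bias (OVB), and substituting a noisy proxy causes measurement error bias (MEB). Because pollutants occur together, either choice can assign the harm done by one pollutant to another (Zeger et al., 2000).

Kluger, Lobell and Owen (2023), henceforth KLO, observed that this problem has special structure, since pollutants can be assumed not to be beneficial. They proved sign results for the OVB and for the MEB of null and perfectly measured pollutants. Their MEB theorem needs errors that are uncorrelated across pollutants, as well as a partial correlation condition that held in 4 of their $10^6$ simulations. They also explained why the usual corrections are hard to apply: monitors are scarce, measure different pollutants, and are far from farmland. This leaves open whether the effects themselves can be learned without monitors.

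In this paper we show that they can, even when both biases are present. Second moments cannot achieve this, and in general they do not even bound the coefficients (Klepper and Leamer, 1984). We use independence of the errors together with the fact that concentrations and damages are both nonnegative. The joint law of concentration and damage is not identified. Our main result, Theorem 1, shows that the relevant boundary of its support nevertheless is. That boundary is the dose–response function.

Earlier work on measurement error without side information mostly assumes that there is no confounding. Reiersøl (1950) treats one linear regressor, and Schennach and Hu (2013) treat a nonparametric function of one regressor. Ben-Moshe (2021) treats several linear regressors with nonzero coefficients and with mutually independent or jointly normal errors.

The closest general theorem is due to Gassiat, Le Corff and Lehéricy (2022). They identify a latent vector, up to translation, when its noise consists of two independent blocks. Capitao-Miniconi, Gassiat and Lehéricy (2023) use this to estimate its support. These results require a dependence condition and tails lighter than Gaussian, which excludes lognormal and gamma concentrations. We start from their characteristic function identity and adapt their contrast. Our proofs must then proceed differently, because their conclusion is false in our setting. The device of reading such an identity as an equality in law between sums of independent copies, and then conditioning near an endpoint, appears in Cho, Luo and Xiao (2024) for order statistics.

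The use of an upper envelope to isolate one harmful factor goes back at least to the boundary line method in agronomy (Webb, 1972). Ben-Moshe and Genesove (2025) show that it removes confounding by a nonnegative unobservable, and our Frontier Assumption is a version of theirs. They observe the regressors exactly and use panel data to separate out the outcome noise. Cross-sectional frontier methods instead restrict the noise, for example to be symmetric (Florens, Simar and Van Keilegom, 2020). We know of no earlier identification result that allows arbitrarily dependent omitted variables, mismeasured regressors, unknown noise laws and unrestricted tails together.

Section 2 gives the setup and a general identity. Section 3 contains the identification theorems, with examples showing why their assumptions are needed. Section 4 treats estimation, and Section 5 discusses limitations. Proofs are in the appendices.

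## 2. Setup, notation and a general identity

Let $X\in\mathbb R_+^d$ be the true concentrations of the pollutants that have proxies $W$. Let $U\ge0$ be the concentrations of an unknown number of omitted pollutants. Together they cause damage $D=g(X,U)$. We write $f(x)=g(x,0)$ and $V=D-f(X)$, so that $V$ is the additional damage due to the omitted pollutants. The investigator observes only

$$
W=X+E,\qquad Y=\varepsilon-D,\qquad\text{where } D=f(X)+V. \tag{1}
$$

The estimand is the dose–response function $f$. In the linear case $f(x)=\theta^{\mathsf T}x$, where $\theta=-\beta_X$ in the notation of KLO.

A *model* consists of $f$ and the law of $(X,V,E,\varepsilon)$. Two models are *equivalent* if they give the same law of $(W,Y)$. Primes denote quantities in a second model, and vector inequalities are coordinatewise. We use two regularity conditions.

(i) The three random elements $(X,V)$, $E$ and $\varepsilon$ are mutually independent.

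(ii) The proxies are unbiased: $\mathbb E[E]=0$.

Condition (i) does not restrict the dependence between $X$ and $V$, within $X$, or within $E$. We do not assume that densities exist or that characteristic functions are free of zeros.

Two extensions of the identification results are immediate. First, perfectly measured controls $Z$ are handled by imposing all assumptions conditionally on $Z$, with their direct effect absorbed into $\varepsilon$. Second, suppose that we observe a count $Y^\circ$ that is conditionally Poisson with mean $e^{D-\varepsilon}$. Then

$$
\mathbb E\big[e^{i\xi^{\mathsf T}W}z^{Y^\circ}\big]=\mathbb E\big[e^{i\xi^{\mathsf T}W}\exp\{-(1-z)e^{-Y}\}\big],\qquad 0<z<1.
$$

A Laplace transform is determined by its values on an interval, so the law of $(W,Y^\circ)$ determines that of $(W,Y)$. Log-linear count models with unknown overdispersion are therefore covered.

When $D\ge0$, define $L(s,t)=\mathbb E[e^{-s^{\mathsf T}X-tD}]$. Appendix B shows that two equivalent models satisfying Condition (i), with $D,D'\ge0$, must have

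$$
\frac{L(s,t)}{L(s,0)\,L(0,t)}=\frac{L'(s,t)}{L'(s,0)\,L'(0,t)}\qquad\text{for all } s\in\mathbb R_+^d,\ t\ge0. \tag{2}
$$

This holds even when $W$ and $Y$ have no Laplace transforms.

## 3. Theoretical investigation of identification

We use the following assumptions. The first is a nonparametric form of the one introduced by KLO.

(I) *No Benefit Assumption:* $f$ is continuous and nondecreasing on $\mathbb R_+^d$, $f(0)=0$, and $V\ge0$.

(II) *Clean Air Assumption:* The origin is in the support of $(X,V)$.

(III) *No Threshold Assumption:* For each $j$, either $f$ does not depend on $x_j$, or $f(te_j)>0$ for all $t>0$. Here $e_j$ is the $j$th unit vector.

(IV) *Frontier Assumption at $x$:* The point $(x,0)$ is in the support of $(X,V)$.

Assumptions (II) and (IV) require only that certain neighborhoods have positive probability. If $g$ is continuous and $(X,U)$ is multivariate lognormal with any nonsingular correlation matrix, then (II) holds and (IV) holds at every $x$. Assumption (III) holds for every nondecreasing linear $f$. It does not require knowing which pollutants are null.

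### 3.1. A theoretical guarantee with both omitted and mismeasured pollutants

Let $\mathcal F$ be the set of continuous nondecreasing functions on $\mathbb R_+^d$ that vanish at $0$ and satisfy (III). An investigator who observed $X$ and $D$ exactly could conclude that $f(X)\le D$, and no more. The noisy data support exactly the same conclusion.

**Theorem 1.** *Suppose that Conditions (i)–(ii) and the No Benefit and Clean Air Assumptions hold. Let $\mathcal I$ be the set of $h\in\mathcal F$ that are the dose–response function of some equivalent model satisfying these four requirements. Then*

$$
\mathcal I=\{h\in\mathcal F:\ h(X)\le D\ \text{almost surely}\}.
$$

*In particular, the set on the right is determined by the law of $(W,Y)$.*

*Proof.* See Appendix C. ∎

The proof reweights the population towards units with almost no damage. Harmful pollutants must be nearly absent in these units. By (2), the concentrations of those pollutants in any equivalent model are then distributed as the true ones plus an independent nonnegative vector. Unbiasedness forces that vector to be zero. The outcome noise remains unidentified, but the remaining ambiguity does not move the boundary of the support.

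The theorem has two main consequences. Write $\bar f(x)=\sup_{h\in\mathcal I}h(x)$, which depends only on the law of $(W,Y)$.

**Corollary 1.** *In the setting of Theorem 1 and under the No Threshold Assumption, $f\le\bar f$. Moreover $f(x)=\bar f(x)$ at every $x$ where the Frontier Assumption holds. If it holds everywhere, then $f$ and the set of null pollutants are point identified.*

*Proof.* We have $f\in\mathcal I$. For $h\in\mathcal I$, the inequality $h(X)\le f(X)+V$ extends by continuity to the support of $(X,V)$. At $(x,0)$ it gives $h(x)\le f(x)$. ∎

If the Frontier Assumption fails, then $\bar f$ can only overstate the harm. This is the direction of OVB found by KLO. Here it needs no assumption on correlations and is unaffected by measurement error.

**Corollary 2.** *In the setting of Theorem 1, let $f(x)=\theta^{\mathsf T}x$, and let the Frontier Assumption hold at $te_j$ for some $t>0$. Then $\theta_j$, whether zero or not, is identified from the law of $(W_j,Y)$ alone.*

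*Proof.* The pair $(W_j,Y)$ follows (1) with $d=1$ and omitted damage $D-\theta_jX_j$. Apply Corollary 1 at $t$. ∎

Thus the effect of one pollutant is identified from one noisy proxy, with no data on any other pollutant.

### 3.2. A theoretical guarantee when no pollutant is omitted

When $V=0$, we can allow biased proxies and thresholds.

**Theorem 2.** *Consider two equivalent models with $V=V'=0$, both satisfying Condition (i) and the No Benefit and Clean Air Assumptions. Then $D$ and $D'$ have the same law, and $f\le f'$ on the support of $X$.*

*Proof.* See Appendix C. ∎

On the support of $X$, the true function is therefore the smallest one compatible with the data. By symmetry, $f=f'$ on the intersection of the two supports. The mean loss attributable to pollution, $\mathbb E[D]$, is also identified.

### 3.3. A theoretical guarantee without clean air

Some pollutants have an unknown positive background level, and some proxies have an unknown offset. For $y>0$, let $A_j(y)\in[0,\infty]$ be the essential supremum of $X_j$ on the event $\{D<\operatorname{ess\,inf}D+y\}$. This is the largest dose of pollutant $j$ that occurs with excess damage below $y$. If the Frontier Assumption holds along the whole $j$th axis, then $A_j(y)=\sup\{t:f(te_j)<y\}$ is the inverse dose–response curve.

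**Theorem 3.** *Any two equivalent models satisfying Condition (i) and the No Benefit Assumption have*

$$
A_j(y)+A_j'(z)=A_j'(y)+A_j(z)\qquad\text{for all } j \text{ and all } y,z>0.
$$

*Hence $A_j-A_j'$ is constant on the set where both functions are finite.*

*Proof.* See Appendix C. ∎

For example, let $f$ be linear with $\theta_j>0$. Suppose that the support of $(X,V)$ has a least element $(x^0,v^0)$ and contains a segment starting there in direction $(e_j,0)$. Then $A_j(y)=x_j^0+y/\theta_j$ for small $y$. Among such models, the coefficient of a pollutant known to be harmful is identified without clean air or unbiased proxies.

### 3.4. Counterexamples when assumptions are dropped

Let $X_0$, $V_0$ and $N$ be standard exponential and let $N'$ be uniform on $[0,2]$, all independent.

1. *Clean air and unbiasedness.* Take $X=1+X_0$, $f(x)=x$, $V=V_0$ and $E=N-1$. This is equivalent to the model with $X'=X_0+N$, $f'=0$, $V'=X_0+V_0$, $E'=0$ and $\varepsilon'=\varepsilon-1$. Both satisfy (IV) at every $x\ge1$, and the only requirement violated is (II) in the first model. Taking $X=X_0$, $E=N$ and $\varepsilon'=\varepsilon$ instead violates only (ii). In either case a harmful pollutant cannot be distinguished from a null one.

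2. *Thresholds.* Take $X=X_0+N'$, $f(x)=(x-2)_+$, $D=X_0$ and $E=N-1$. This is equivalent to the model with $X'=X_0+N$, $f'=0$, $D'=X_0$ and $E'=N'-1$. All assumptions hold except (III) in the first model.

3. *No benefit.* If $V$ may be negative, any part of $f(X)$ can be moved into $V$.

4. *Independence of $E$ and $\varepsilon$.* Take any two independent pairs $(X,D)$ and $(X',D')$ with $\mathbb EX=\mathbb EX'$ finite. The choices $(E,-\varepsilon)=(X'-\mathbb EX',D')$ and $(E',-\varepsilon')=(X-\mathbb EX,D)$ make them equivalent.

## 4. Estimation of linear effects

We now observe $n$ independent copies of $(W,Y)$ and take $f$ to be linear.

### 4.1. The minimax rate with both omitted and mismeasured pollutants

By Corollary 2 we may work with one pollutant. Fix $a\ge1$, $c\in(0,1/8]$ and $K\ge12$. Let $\mathcal M$ be the set of laws $\mu$ of $(X,D)$ on $\mathbb R_+^2$ such that $\mathbb E[X^2+D^2]\le K$ and, for some $\theta\in[0,K]$,

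$$
D\ge\theta X\ \text{a.s.},\qquad \mathbb P\big(|X-x|\le r,\ |D-\theta x|\le r\big)\ge cr^a\quad\text{for } x\in\{0,1\},\ 0<r\le1. \tag{3}
$$

The second condition quantifies (II), and also (IV) at a unit dose. The number $\theta=\theta(\mu)$ in (3) is unique. Let $\mathcal P$ be the class of models with $\mu\in\mathcal M$ that satisfy Conditions (i)–(ii) and $\mathbb E[E^2+\varepsilon^2]\le K$.

For functions $\Phi,\Psi$ on $\mathbb R^2$ and $\omega=(\xi,\eta,\zeta)$, define

$$
[\Phi,\Psi](\omega)=\Phi(\xi,\eta)\Phi(0,\zeta)\Psi(\xi,\zeta)\Psi(0,\eta)-\Phi(\xi,\zeta)\Phi(0,\eta)\Psi(\xi,\eta)\Psi(0,\zeta).
$$

Let $M_\mu$ be the characteristic function of $\mu$, and let $\phi_n$ be the empirical characteristic function of $(W,-Y)$. Choose $\hat\mu\in\mathcal M$ that minimizes, to within $1/n$, the contrast

$$
\Gamma_n(\mu')=\sup_{\omega\in\mathbb R^3}\frac{\big|[\phi_n,M_{\mu'}](\omega)\big|}{1+|\omega|^2}+\big|\bar W-\mathbb E_{\mu'}X\big|,
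$$

and set $\hat\theta=\theta(\hat\mu)$. This estimator has no bandwidth and uses no information about the noise laws.

**Theorem 4.** *Fix $b\in(0,1]$. Let $\mathcal P_b$ be the subclass of $\mathcal P$ with $\theta\ge b$, and let $r_n=(\log\log n)^2/\log n$.*

*(a) $\hat\theta\to\theta$ in probability uniformly over $\mathcal P$, including at $\theta=0$.*

*(b) For some $C<\infty$, $\ \sup_{\mathcal P_b}\mathbb P(|\hat\theta-\theta|>Cr_n)\to0$.*

*(c) Fix $c_1,\gamma>0$. On the subclass of $\mathcal P_b$ where the characteristic functions of $E$ and $\varepsilon$ have modulus at least $c_1(1+|u|)^{-\gamma}$, part (b) holds with $n^{-\kappa}$ in place of $r_n$, for some $\kappa>0$.*

*(d) For some $c_0>0$, with the infimum taken over all estimators,*

$$
\liminf_{n\to\infty}\ \inf_{\tilde\theta}\ \sup_{\mathcal P_b}\ \mathbb P\big(|\tilde\theta-\theta|>c_0r_n\big)\ge\tfrac12 .
$$

*This holds even on the subclass where $E=0$ and $\varepsilon$ has one particular known law.*

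*Proof.* See Appendix D. ∎

Logarithmic rates are familiar in endpoint estimation with smooth noise (Goldenshluger and Tsybakov, 2004). Parts (b) and (d) show that adding measurement error of unknown law does not change the minimax rate.

### 4.2. A root-$n$ estimator when no pollutant is omitted

For a real random variable $R$, let $\phi_R(\xi,\eta)=\mathbb E[Re^{i(\xi^{\mathsf T}W-\eta Y)}]$, and write $\phi=\phi_1$. Define

$$
\begin{aligned}
H_R(\xi,\eta)={}&\phi_R(\xi,\eta)\phi(\xi,0)\phi(0,\eta)\\
&-\phi(\xi,\eta)\big\{\phi_R(\xi,0)\phi(0,\eta)+\phi(\xi,0)\phi_R(0,\eta)-\phi_R(0,0)\phi(\xi,0)\phi(0,\eta)\big\}.
\end{aligned}
$$

Let $\hat H_R$ be its sample version, and let $\|\cdot\|$ be the $L^2$ norm for the standard normal law on $\mathbb R^{d+1}$. Consider the nonnegative least squares estimator

$$
\check\theta\in\operatorname*{arg\,min}_{\vartheta\in\mathbb R_+^d}\Big\|\hat H_Y+\sum_{j=1}^d\vartheta_j\hat H_{W_j}\Big\|.
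$$

Estimating equations of this type go back to Geary (1942), and Ben-Moshe (2021) uses a related continuum of them. The new point is that the two assumptions of KLO, no benefit and positive pairwise correlation, combine with a support condition to replace the usual rank condition.

**Theorem 5.** *Suppose that Condition (i) holds, that $V=0$, and that $f(x)=\theta^{\mathsf T}x$ with $\theta\ge0$ and $\theta\ne0$. Suppose that $X$, $E$ and $\varepsilon$ have finite second moments and that every entry of $\Sigma=\operatorname{Cov}(X)$ is positive. If the support of $X$ contains the origin and a nonzero point of each coordinate axis, then $\check\theta-\theta=O_p(n^{-1/2})$.*

*Proof.* See Appendix E. ∎

The errors may be correlated across pollutants, and the partial correlations may have either sign. The excluded case $\theta=0$ is recognizable, since $\operatorname{Cov}(W,Y)=-\Sigma\theta$ vanishes exactly in that case.

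## 5. Discussion

Our results have several limitations. First, Condition (i) requires independence, whereas the bias formulas of KLO use only second moments. Errors whose spread grows with concentration are not covered. The last example of Section 3.4 shows that unrestricted differential error destroys identification. In the linear model an independent Berkson component is harmless, because it can be absorbed into $\varepsilon$, but the support assumptions must then hold for the component shared by the concentration and its proxy.

Second, the Frontier Assumption cannot be verified from the data, since every member of $\mathcal I$ fits equally well. It fails for a pollutant that never occurs without a harmful omitted companion, and then only an upper bound is available.

Third, the estimator in Theorem 4 is a theoretical construction, and we have not determined its rate as $\theta$ approaches zero. We assumed independent observations and have not evaluated either estimator on data.

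Within these limits, the results clarify the value of different kinds of data. Monitors are not needed for identification. Omitting pollutants can force a logarithmic rate even when the pollutant of interest is measured perfectly, whereas noisy proxies for all the pollutants permit a root-$n$ rate. This gives an asymptotic counterpart to the finding of KLO that OVB tends to be worse than MEB.

## Appendix A. Notation and standard facts

When comparing two models, we take $(X,D)$ and $(X',D')$ to be independent. The variables $\tilde X,\tilde D,\tilde X',\tilde D'$ have the laws of $X,D,X',D'$ respectively. These four are independent of each other and of everything else. We write $\overset{d}{=}$ for equality in law and $\hat\sigma(u)=\int e^{iu^{\mathsf T}v}\,d\sigma(v)$. The constant $C$ may change from line to line.

We use the following standard facts.

* **Laplace transforms** (Kallenberg, 2002, Chapter 5). A finite signed measure on $\mathbb R_+^k$ is determined by its Laplace transform. If Laplace transforms of probability measures converge pointwise on $\mathbb R_+^k$ to a function that is continuous at $0$, then the limit is the Laplace transform of a probability measure on $\mathbb R_+^k$.

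* **Poisson inequality** (Garnett, 2007, Chapter II). If $F$ is bounded and continuous on the closed upper half-plane and holomorphic in its interior, then

$$
\log|F(i)|\le\frac1\pi\int_{\mathbb R}\frac{\log|F(u)|}{1+u^2}\,du. \tag{4}
$$

## Appendix B. Derivation of identity (2)

**Lemma 1.** *If $\sigma$ is a finite signed measure on $\mathbb R_+^k$ and $\hat\sigma$ vanishes near the origin, then $\sigma=0$.*

*Proof.* Fix $s\in\mathbb R_+^k$. The function $z\mapsto\int e^{izs^{\mathsf T}v}\,d\sigma(v)$ is holomorphic in the upper half-plane, continuous up to the real line, and zero on a real interval. By Schwarz reflection it vanishes identically. Taking $z=i$ shows that the Laplace transform of $\sigma$ is zero at $s$. ∎

Let $M$, $M'$ and $\phi$ be the characteristic functions of $(X,D)$, $(X',D')$ and $(W,-Y)$. Condition (i) gives

$$
\phi(\xi,\eta)=M(\xi,\eta)\,\mathbb E[e^{i\xi^{\mathsf T}E}]\,\mathbb E[e^{-i\eta\varepsilon}].
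$$

Near the origin no factor vanishes, and the noise factors cancel from the ratio $\phi(\xi,\eta)/\{\phi(\xi,0)\phi(0,\eta)\}$. Equivalent models therefore satisfy

$$
M(\xi,\eta)M'(\xi,0)M'(0,\eta)=M'(\xi,\eta)M(\xi,0)M(0,\eta)\quad\text{near the origin.} \tag{5}
$$

Both sides are characteristic functions of laws on $\mathbb R_+^{d+1}$. By Lemma 1,

$$
(X+\tilde X',\ D+\tilde D')\overset{d}{=}(X'+\tilde X,\ D'+\tilde D). \tag{6}
$$

Taking Laplace transforms, which are strictly positive, gives (2).

## Appendix C. Proofs of Theorems 1, 2 and 3

### Proof of Theorem 1

Suppose that $h\in\mathcal F$ and $h(X)\le D$ almost surely. Replacing $(f,V)$ by $(h,D-h(X))$ gives an equivalent model. It satisfies (i), (ii) and (I). It also satisfies (II), because $0\le D-h(X)\le f(X)+V$. Thus $h\in\mathcal I$.

For the reverse inclusion, it suffices to prove that for two equivalent models satisfying the four requirements, and any $h\in\mathcal F$,

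$$
h(X)\le D\ \text{a.s.}\quad\Longrightarrow\quad h(X')\le D'\ \text{a.s.} \tag{7}
$$

Indeed, if $f'\in\mathcal F$, then (7) with the models interchanged and $h=f'$ gives $f'(X)\le D$.

Let $J$ be the set of coordinates on which $h$ depends. If $J$ is empty, then $h=0$ and (7) is trivial. Otherwise, restrict $s$ to vectors supported on $J$. By (I) and (II), zero is in the support of $D$.

*Step 1: reweighting towards zero damage.* Fix $r>0$ and let $m=\min_{j\in J}h(re_j)$, which is positive because $h\in\mathcal F$. If $X_j>r$ for some $j\in J$, then $D\ge h(X)\ge m$. Under the probability measure proportional to $e^{-tD}\,d\mathbb P$, this event has probability at most

$$
\frac{e^{-tm}}{e^{-tm/2}\,\mathbb P(D\le m/2)},
$$

which tends to zero as $t\to\infty$. Hence $L(s,t)/L(0,t)\to1$. By (2),

$$
\frac{L'(s,t)}{L'(0,t)}\longrightarrow\frac{L'(s,0)}{L(s,0)}\qquad\text{as } t\to\infty.
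$$

For each $t$, the left side is the Laplace transform of a probability measure on $\mathbb R_+^J$. The limit is continuous at $s=0$, so it is the Laplace transform of a random vector $N\ge0$. Thus $X_J'\overset{d}{=}X_J+N$, with $N$ independent of $X_J$.

*Step 2: $N$ is zero.* Fix $j\in J$. We have $X_j+E_j\overset{d}{=}X_j+N_j+E_j'$, with independent summands on each side. Cancelling the characteristic function of $X_j$ near zero and using (ii),

$$
\mathbb E[e^{iuN_j}]=\frac{\mathbb E[e^{iuE_j}]}{\mathbb E[e^{iuE_j'}]}=1+o(u)\qquad\text{as } u\to0.
$$

Averages of independent copies of $N_j$ therefore tend to zero in probability. By the strong law for nonnegative variables, they also tend to $\mathbb E[N_j]\in[0,\infty]$. So $N_j=0$ almost surely, and $L'(s,0)=L(s,0)$.

*Step 3: comparing supports.* Identity (2) now reads $L(s,t)L'(0,t)=L'(s,t)L(0,t)$, that is,

$$
(X_J,\ D+\tilde D')\overset{d}{=}(X_J',\ D'+\tilde D).
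$$

Since $h(X)\le D+\tilde D'$ and $h$ depends only on the coordinates in $J$, we get $h(X')-D'\le\tilde D$ almost surely. The two sides of this inequality are independent, and zero is in the support of $\tilde D$. Therefore $h(X')\le D'$ almost surely. ∎

### Proof of Theorem 2

Take $s=r\mathbf 1$ and let $r\to\infty$. By (II) and the estimate in Step 1 above, $X\to0$ in probability under the measure proportional to $e^{-s^{\mathsf T}X}\,d\mathbb P$. Since $D=f(X)$, with $f$ continuous and $f(0)=0$, we have $L(s,t)/L(s,0)\to1$. The same holds in the primed model. Identity (2) then gives $L(0,t)=L'(0,t)$ for all $t$, so $D\overset{d}{=}D'$.

Consequently (2) reduces to $L(s,t)L'(s,0)=L'(s,t)L(s,0)$, that is,

$$
\big(X+X',\ f(X)\big)\overset{d}{=}\big(X+X',\ f'(X')\big).
$$

By monotonicity $f'(X')\le f'(X+X')$. Hence $f(X)\le f'(X+X')$ almost surely. If $x$ is in the support of $X$, then $(x,0)$ is in the support of $(X,X')$, and continuity gives $f(x)\le f'(x)$. ∎

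### Proof of Theorem 3

Keep only coordinate $j$ and drop the subscript. Shift $D$ and $D'$ to have essential infimum zero, absorbing the shifts into $\varepsilon$ and $\varepsilon'$. The derivation of (2) still applies. Define

$$
T=(X+X',\ D+\tilde D',\ D'+\tilde D),\qquad T^*=(T_1,T_3,T_2). \tag{8}
$$

The Laplace transform of $T$ at $(s,t,u)$ is $L(s,t)L'(s,u)L'(0,t)L(0,u)$. Writing $\Lambda(s,t)$ for the common ratio in (2), this equals

$$
\Lambda(s,t)\Lambda(s,u)\,L(s,0)L'(s,0)\,L(0,t)L'(0,t)\,L(0,u)L'(0,u).
$$

This expression is symmetric in $t$ and $u$, so $T\overset{d}{=}T^*$.

The essential supremum of $X$ on $\{D+\tilde D'<y\}$ is $A(y)$. It is at most $A(y)$ because $\tilde D'\ge0$. Conversely, if $\mathbb P(X>x,D<y)>0$, then $\mathbb P(X>x,D<y-r)>0$ for some $r>0$, and the independent event $\{\tilde D'<r\}$ has positive probability. Similarly, the essential supremum of $X'$ on $\{D'+\tilde D<z\}$ is $A'(z)$.

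The triples $(X,D,\tilde D')$ and $(X',D',\tilde D)$ are independent. So the essential supremum of $T_1$ on $\{T_2<y,\ T_3<z\}$ is $A(y)+A'(z)$. Since $T\overset{d}{=}T^*$, this quantity is symmetric in $y$ and $z$. ∎

## Appendix D. Proof of Theorem 4

### D.1. Uniform consistency

The class $\mathcal M$ is tight. Suppose that $\mu_m\to\mu$ weakly and $\theta(\mu_m)\to\theta$. Then the moment bound and (3) pass to the limit by the portmanteau theorem, applied for the mass condition to slightly enlarged closed squares. Hence $\mathcal M$ is compact and $\theta(\cdot)$ is continuous on it.

The mean of $X$ is continuous on $\mathcal M$ by uniform integrability, and weak convergence implies locally uniform convergence of characteristic functions. Thus $\Gamma_n$ is continuous, and $\hat\mu$ can be chosen measurably from a countable dense subset of $\mathcal M$.

Let $\Gamma$ be the contrast with $\phi$ and $\mathbb E[W]$ in place of $\phi_n$ and $\bar W$. Put $h_n(u)=(\phi_n(u)-\phi(u))/(1+|u|^2)$ for $u\in\mathbb R^2$. Then

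$$
\sup_{\mathcal M}|\Gamma_n-\Gamma|\le4\sup|h_n|+|\bar W-\mathbb EW|.
$$

We have $\mathbb E\int|h_n|^2\le\pi/n$. Also $h_n$ is Lipschitz, with a constant $B_n$ whose expectation is bounded uniformly over $\mathcal P$. If $|h_n(u)|=m$, then $|h_n|\ge m/2$ on a disc of radius $m/(2B_n)$. Hence

$$
\sup|h_n|^4\le\frac{16B_n^2}{\pi}\int|h_n|^2,
$$

and $\sup_{\mathcal M}|\Gamma_n-\Gamma|=O_p(n^{-1/4})$ uniformly over $\mathcal P$.

Let $\mu$ be the true law. By Condition (i),

$$
[\phi,M_{\mu'}]=\psi\,[M_\mu,M_{\mu'}],\qquad\text{where }\ \psi(\omega)=\mathbb E[e^{i\xi E}]\,\mathbb E[e^{-i\eta\varepsilon}]\,\mathbb E[e^{-i\zeta\varepsilon}].
$$

Together with (ii), this gives $\Gamma(\mu)=0$. So, with probability tending to one uniformly over $\mathcal P$,

$$
\sup_\omega\frac{|\psi(\omega)|\,\big|[M_\mu,M_{\hat\mu}](\omega)\big|}{1+|\omega|^2}+\big|\mathbb E_\mu X-\mathbb E_{\hat\mu}X\big|\le n^{-1/5}. \tag{9}
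$$

There is $\nu\in(0,1]$, depending only on $K$, such that $|\psi|\ge1/2$ on $\{|\omega|\le\nu\}$. Define the continuous function

$$
\Delta(\mu,\mu')=\sup_{|\omega|\le\nu}\big|[M_\mu,M_{\mu'}](\omega)\big|+\big|\mathbb E_\mu X-\mathbb E_{\mu'}X\big|
$$

on $\mathcal M^2$. On the event (9) we have $\Delta(\mu,\hat\mu)\le4n^{-1/5}$.

Suppose that $\Delta(\mu,\mu')=0$. Setting $\zeta=0$ gives (5), and hence (6). Since the means agree, the choices

$$
E=\tilde X'-\mathbb EX',\quad \varepsilon=-\tilde D',\qquad E'=\tilde X-\mathbb EX,\quad\varepsilon'=-\tilde D
$$

complete $\mu$ and $\mu'$ to equivalent models satisfying (i)–(ii). Corollary 2 gives $\theta(\mu)=\theta(\mu')$. By compactness, for each $r>0$ the function $\Delta$ is bounded away from zero on the set where $|\theta(\mu)-\theta(\mu')|\ge r$. This proves (a).

### D.2. Upper bounds

The following lemma is a quantitative form of the argument for Theorem 3.

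**Lemma 2.** *Let $\mu,\mu'\in\mathcal M$ have slopes $\theta\ge b/2$ and $\theta+\delta$, where $0<\delta\le1/2$. There is $w\in\mathbb R^3$ with $|w|\le C\delta^{-1}\log(1/\delta)$ such that*

$$
\frac1\pi\int_{\mathbb R}\frac{\log\big|\tfrac12[M_\mu,M_{\mu'}](uw)\big|}{1+u^2}\,du\ \ge\ -C\log(1/\delta). \tag{10}
$$

*The constant $C$ depends only on $a$, $b$, $c$ and $K$.*

*Proof.* Define $T$ and $T^*$ by (8). The difference of their characteristic functions is $[M_\mu,M_{\mu'}]$. Consider the linear forms

$$
\ell_1(v)=v_1,\qquad \ell_2(v)=\frac{v_3}{\theta}+\frac{v_2+v_3-\theta v_1}{\delta},
$$

and put $G=e^{-\ell_2}(1-e^{-\ell_1})$. For both $v=T$ and $v=T^*$,

$$
v_2+v_3-\theta v_1=(D-\theta X)+(D'-\theta X')+\tilde D+\tilde D'\ \ge\ \delta X'.
$$

Hence $\ell_1$, $\ell_2$ and $G$ are nonnegative at both $T$ and $T^*$. Moreover $T_3^*=D+\tilde D'\ge\theta X$, so $\ell_2(T^*)\ge X+X'=\ell_1(T^*)$. It follows that $G(T^*)\le1/4$ almost surely.

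Now let $r=c_2\delta$, for a constant $c_2\in(0,1)$ to be chosen. Consider the event that $(X,D)$ is within $r$ of $(1,\theta)$ in each coordinate and that $X',D',\tilde D,\tilde D'$ are all at most $r$. By (3) it has probability at least $p=(cr^a)^4$. On this event,

$$
\ell_1(T)\ge1-r,\qquad\ell_2(T)\le\frac{4r}{b}+\frac{(K+4)r}{\delta}.
$$

Because $1-e^{-1}>1/2$, we can choose $c_2$, depending only on $b$ and $K$, so that $G(T)\ge1/2$ on this event.

Let $k=\lceil\log_2(2/p)\rceil$, so that $k\le C\log(1/\delta)$. Then

$$
\mathbb E[G(T)^k]-\mathbb E[G(T^*)^k]\ \ge\ p2^{-k}-4^{-k}\ \ge\ 4^{-k}.
$$

The absolute values of the coefficients in the binomial expansion of $G^k$ sum to $2^k$. So for some $m\in\{0,\dots,k\}$, the linear form $w^{\mathsf T}v=m\ell_1(v)+k\ell_2(v)$ satisfies

$$
\big|\mathbb E[e^{-w^{\mathsf T}T}]-\mathbb E[e^{-w^{\mathsf T}T^*}]\big|\ge8^{-k},\qquad|w|\le Ck/\delta.
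$$

Both $w^{\mathsf T}T$ and $w^{\mathsf T}T^*$ are nonnegative. Hence

$$
F(z)=\tfrac12\big(\mathbb E[e^{izw^{\mathsf T}T}]-\mathbb E[e^{izw^{\mathsf T}T^*}]\big)
$$

satisfies the hypotheses of (4). Since $|F(i)|\ge8^{-k}/2$, inequality (4) gives (10). ∎

To prove (b), let $\delta=|\hat\theta-\theta|$, which we may assume is positive. By (a), we may work on the event that (9) holds and $\delta\le b/2$. Interchanging its two arguments changes only the sign of the bracket, so Lemma 2 applies to $\mu$ and $\hat\mu$ in one order or the other.

The logarithm in (10) is nonpositive everywhere. By (9), it is at most $\log(2n^{-1/5})$ when $|u|\le\nu\delta/\{C\log(1/\delta)\}$. For large $n$, inequality (10) therefore gives

$$
\frac{\delta\log n}{\log(1/\delta)}\le C\log(1/\delta).
$$

Either $\delta\le1/\log n$ or $\log(1/\delta)\le\log\log n$. In both cases $\delta\le Cr_n$, which proves (b).

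Under the hypothesis of (c), inequality (9) gives

$$
\big|[M_\mu,M_{\hat\mu}](\omega)\big|\le Cn^{-1/5}(1+|\omega|)^{3\gamma+2}\qquad\text{for all }\omega.
$$

Insert this into (10), and use $\log(1+|uw|)\le\log(1+|u|)+\log(1+|w|)$. The result is $\log n\le C\log(1/\delta)$, which proves (c).

### D.3. Lower bound

We construct two laws whose left endpoints differ by $\delta$ and whose characteristic functions nearly agree on $[-1,1]$. For small $\tau>0$, let

$$
y=\frac{\log(1/\tau)}{4\pi},\qquad\delta=\tau y^2,\qquad z_k=k+\tfrac12.
$$

Writing $\mathsf d_v$ for the unit mass at $v$, define the signed measure

$$
\sigma=\frac{e^{\delta}}{\cosh\pi y}\,\mathsf d_0-\sum_{k\ge0}\frac{(-1)^k\,2z_k\,e^{-\tau z_k^2}}{\pi(z_k^2+y^2)}\ \mathsf d_{\delta+\tau z_k^2}.
$$

Its atom at zero has mass at least $e^{-\pi y}=\tau^{1/4}$, and all its other atoms lie in $[\delta,\infty)$. The $k$th coefficient in the sum has modulus at most $2e^{-\tau z_k^2}$. Hence $\int(1+v^2)\,d|\sigma|(v)\le C\tau^{-1/2}$.

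Fix $u\in[-1,1]$ and consider the meromorphic function

$$
z\longmapsto\frac{\exp\{-\tau(1-iu)z^2\}}{(z-iy)\cos\pi z}.
$$

Its residue at $iy$ is $e^{\delta}e^{-iu\delta}/\cosh\pi y$. Its residues at $z_k$ and $-z_k$ add up to

$$
-\frac{(-1)^k\,2z_k\,e^{-\tau z_k^2}\,e^{iu\tau z_k^2}}{\pi(z_k^2+y^2)}.
$$

So the sum of all its residues is $e^{-iu\delta}\hat\sigma(u)$.

Integrate around rectangles with horizontal sides on $\operatorname{Im}z=\pm1/\tau$ and vertical sides at integers tending to $\pm\infty$. The vertical contributions vanish in the limit. At $z=x\pm i/\tau$, the numerator has modulus at most $e^{2/\tau}e^{-\tau(x\pm u/\tau)^2}$. For small $\tau$, the denominator there has modulus at least $\sinh(\pi/\tau)/(2\tau)$. Since $\pi-2>1$,

$$
\sup_{|u|\le1}|\hat\sigma(u)|\le Ce^{-1/\tau}. \tag{11}
$$

Let $\sigma_0$ and $\sigma_1$ be the positive and negative parts of $\tau^{2/3}\sigma$. Their masses and second moments are $O(\tau^{1/6})$. Let $\lambda$ be the uniform law on $[\delta,1+\delta]$, and define the probability measures

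$$
\rho_j=\sigma_j+\big(1-\sigma_j(\mathbb R)\big)\lambda,\qquad j=0,1.
$$

Using (11) at $u$ and at $0$ gives $|\hat\rho_0-\hat\rho_1|\le Ce^{-1/\tau}$ on $[-1,1]$.

In model $j$, let $X$ be Bernoulli$(1/2)$ and let $D=X(1+R)$, where $R\sim\rho_j$ is independent of $X$. Let $E=0$, and let $\varepsilon$ have density proportional to $\{\sin(v/4)/v\}^4$. This law has second moment $12$, and its characteristic function vanishes outside $[-1,1]$.

We check that, for small $\tau$, these models belong to $\mathcal P_b$ with slopes $1$ and $1+\delta$. The moment bounds and the mass condition at the origin are clear. For $0<r\le1$, we have the following.

* The law $\rho_1$ is supported on $[\delta,\infty)$, and $\rho_1([\delta,\delta+r])\ge r/2$.
* The law $\rho_0$ is supported on $[0,\infty)$, and $\rho_0([0,r])\ge r/4$. For $r\ge2\delta$ this follows from its uniform part. For $r<2\delta$ it follows from its atom at zero, whose mass is at least $\tau^{11/12}\ge2\delta$.

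Since $\mathbb P(X=1)=1/2$, $a\ge1$ and $c\le1/8$, condition (3) holds in both models.

The two models have the same law of $W$ and the same law of $Y$ given $W=0$. Given $W=1$, Fourier inversion shows that their densities of $Y$ differ by at most $Ce^{-1/\tau}$ everywhere. These densities have bounded second moments. Splitting the line at $\pm e^{1/(3\tau)}$ and applying Chebyshev's inequality bounds their $L^1$ distance by $Ce^{-2/(3\tau)}$.

Take $\tau=1/(3\log n)$. The total variation distance between the laws of the two samples is then $O(1/n)$, while $\delta>2c_0r_n$ for a suitable $c_0>0$. No estimate is within $c_0r_n$ of both slopes. So, for any estimator, the two error probabilities add up to at least $1-O(1/n)$. This proves (d). ∎

## Appendix E. Proof of Theorem 5

*Step 1: the estimating equation holds.* The map $R\mapsto H_R$ is linear. For $R=E_j$, Condition (i) gives

$$
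\phi_R(\xi,\eta)\phi(\xi,0)=\phi_R(\xi,0)\phi(\xi,\eta),\qquad\phi_R(0,\eta)=\phi_R(0,0)\phi(0,\eta).
$$

Hence $H_{E_j}=0$. Interchanging the roles of $\xi$ and $\eta$ gives $H_\varepsilon=0$. Since $Y+\theta^{\mathsf T}W=\varepsilon+\theta^{\mathsf T}E$, we obtain $H_Y+\sum_j\theta_jH_{W_j}=0$.

*Step 2: it has no other nonnegative solution.* Let $\mathcal C$ be the closed cone of vectors $v\in\mathbb R^d$ with $v_j\ge0$ whenever $\theta_j=0$. Suppose that $v\in\mathcal C$ and $\|H_{v^{\mathsf T}W}\|=0$. We show that $v=0$.

By Step 1 and continuity, $H_{v^{\mathsf T}X}$ vanishes everywhere. It equals $(\mathbb E[e^{i\xi^{\mathsf T}E}]\,\mathbb E[e^{-i\eta\varepsilon}])^2$ times the same expression computed with $(X,D)$ in place of $(W,-Y)$. The latter expression therefore vanishes near the origin. It is the Fourier transform of a finite signed measure on $\mathbb R_+^{d+1}$, and that measure is zero by Lemma 1.

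Take its Laplace transform and divide by $L(s,t)L(s,0)L(0,t)$. With

$$
m(s)=\frac{\mathbb E[v^{\mathsf T}X\,e^{-s^{\mathsf T}X}]}{\mathbb E[e^{-s^{\mathsf T}X}]},
$$

the result is

$$
m(s+t\theta)-m(s)=m(t\theta)-m(0)\qquad\text{for all } s\in\mathbb R_+^d,\ t\ge0.
$$

Take $s=r\mathbf 1$ and let $r\to\infty$. Both terms on the left tend to zero, because the origin is in the support of $X$ and $\mathbb E|X|<\infty$. So the right side is zero, and

$$
m(s+t\theta)=m(s)\qquad\text{for all } s\in\mathbb R_+^d,\ t\ge0. \tag{12}
$$

Differentiating (12) in $t$ at $s=0$, $t=0$ gives $v^{\mathsf T}\Sigma\theta=0$.

Next write $L_X(s)=L(s,0)$. The function $-m$ is the derivative of $\log L_X$ in direction $v$. Integrating (12) along $s=\mathbf 1+zv$ gives

$$
L_X(\mathbf 1+zv+t\theta)\,L_X(\mathbf 1)=L_X(\mathbf 1+zv)\,L_X(\mathbf 1+t\theta)
$$

for small $|z|$ and all $t\ge0$. By analyticity, this also holds for small negative $t$. Thus $v^{\mathsf T}X$ and $\theta^{\mathsf T}X$ are independent under the probability measure proportional to $e^{-\mathbf 1^{\mathsf T}X}\,d\mathbb P$, which has the same null sets as $\mathbb P$.

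Since $v\in\mathcal C$, we have $v^{\mathsf T}X\ge-C\theta^{\mathsf T}X$ for some $C$. For each $r>0$, the event $\{\theta^{\mathsf T}X\le r\}$ has positive probability, so independence gives $v^{\mathsf T}X\ge-Cr$ almost surely. Hence $v^{\mathsf T}x\ge0$ on the support of $X$. Evaluating this on the coordinate axes gives $v\ge0$. All entries of $\Sigma\theta$ are positive and $v^{\mathsf T}\Sigma\theta=0$, so $v=0$.

*Step 3: the rate.* The set of unit vectors in $\mathcal C$ is compact. By Step 2, there is $c_3>0$ such that $\|H_{v^{\mathsf T}W}\|\ge c_3|v|$ for all $v\in\mathcal C$.

For $R\in\{1,Y,W_1,\dots,W_d\}$, the sample version of $\phi_R$ has mean squared error at most $\mathbb E[R^2]/n$ at every point. It is also uniformly bounded by the sample mean of $|R|$, which is $O_p(1)$. Hence $\|\hat H_R-H_R\|=O_p(n^{-1/2})$.

The vector $v=\check\theta-\theta$ lies in $\mathcal C$. The triangle inequality, the definition of $\check\theta$ and Step 1 give

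$$
\big(c_3-o_p(1)\big)\,|v|\ \le\ \Big\|\sum_jv_j\hat H_{W_j}\Big\|\ \le\ 2\Big\|\hat H_Y+\sum_j\theta_j\hat H_{W_j}\Big\|=O_p(n^{-1/2}).
$$

Therefore $\check\theta-\theta=O_p(n^{-1/2})$. ∎
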